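# The cost of direct forecasts of chaotic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berry and Das showed that direct forecasts of a mixing system from a fixed finite-dimensional hypothesis space eventually lose all skill. We determine how far this can be postponed by enlarging the space. The system is a $C^\infty$ diffeomorphism with an ergodic SRB measure of exact dimension $D$ and top Lyapunov exponent $\lambda_1>0$. The hypothesis space may depend on the dynamics and on the forecast time $n$, but not on the measurement. For every normalized kernel on $O(n)$ delays, and almost every smooth measurement, an accurate forecast needs squared norm growing at exponential rate at least $D\lambda_1$. The same holds for linear readouts of uniformly contracting tanh reservoirs of any size. For arbitrary linear spaces on a fixed number of delays, with no restriction on coefficients, a dense set of measurements forces the dimension to grow at rate at least $p\lambda_1$, where $p$ counts the directions in which the measure is smooth. When the delay map is an embedding, one construction attains the rate $D\lambda_1$ in both senses. So the first bound is sharp, and the second is sharp for measures with a continuous density. For iterative forecasts from an embedding, the corresponding rates are zero.

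## 1 Introduction

A model trained on a time series can forecast $n$ steps ahead in two ways. It can learn one step and iterate it, or it can learn the $n$-step map directly. Berry and Das [1, 2] placed both methods in a common framework. They bounded the iterative error by means of a Lyapunov exponent, and related the direct error to the decay of correlations. In particular, for a mixing system and a fixed finite-dimensional hypothesis space containing the constants, the direct error tends to the standard deviation of the signal.

Their theorem does not say how large a hypothesis space must be to reach time $n$. It leaves open whether well-chosen features could make direct forecasts as economical as iterative ones, especially for very smooth systems. We show that they cannot, and we find the exponential rate of the cost. The rate depends on the dimension of the measure and on the top Lyapunov exponent. No mixing assumption is needed. The lower bounds hold with unlimited noise-free data.

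**Earlier work.** Farmer and Sidorowich [10] and Casdagli [9] proposed heuristic scaling laws for local predictors. For piecewise constant predictors these suggest $e^{nD\lambda_1}$ cells, so the exponent itself is not new. Our contribution is a lower bound for all kernels and all linear spaces, including nonlocal and discontinuous ones.

The closest rigorous bounds that we know are due to Hauser and Hölz [11]. They study subspaces of $L^2(\mu)$ that predict their own elements for $n$ steps. For spaces spanned by the indicators of a partition, they obtain an exponential bound whose rate is the entropy of the partition. For general subspaces their bound is linear in $n$. Our question differs in that the space is chosen before the measurement is known. In this setting we obtain exponential bounds for general spaces. The rate is at least the entropy, and it is exactly twice the entropy for area-preserving surface maps. Viswanath, Liang and Serkh [17] study a different limit, the entropy bound on forecasts made from recurrences in a finite record.

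**The framework.** Let $M$ be a closed $m$-dimensional manifold, embedded in a Euclidean space from which it takes its distance.

**Assumption 1.** The map $f:M\to M$ is a $C^\infty$ diffeomorphism, and $\mu$ is an ergodic SRB measure with support $\Omega$. That is, the top Lyapunov exponent $\lambda_1$ is positive, and the conditional measures on unstable manifolds are absolutely continuous.

**Assumption 2.** There is a number $D$ such that $\ln\mu(B(x,r))/\ln r\to D$ as $r\to0$, for $\mu$-a.e. $x$.

Assumption 2 is automatic if no exponent vanishes [4]. It holds with $D=m$ if $\mu$ has a density. We write $u$ for the dimension of the unstable manifolds, and $U\psi=\psi\circ f$ for the Koopman operator. Unmarked norms and inner products of functions on $M$ are those of $L^2(\mu)$.

**Measurements.** A measurement is a map $\phi\in C^\infty(M,\mathbb R^d)$. Its delay map with $Q$ delays is
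$$\Phi=\Phi_\phi=(\phi\circ f^{-1},\dots,\phi\circ f^{-Q}):M\to\mathbb R^L,\qquad L=dQ .$$
We call $\Phi$ an *embedding* if it is injective on $\Omega$ and immersive at every point of $\Omega$. This is an open condition on $\phi$. For a set $\mathcal H$ of real functions on $\mathbb R^L$, the best direct forecast has error
$$\operatorname{error}(n;\phi,\mathcal H):=\inf_{w\in\mathcal H^d}\|U^n\phi-w\circ\Phi_\phi\| .$$

**The error floor.** Let $W^1$ be the lamination by strong unstable manifolds of exponent $\lambda_1$. Let $\mathcal B$ be the $\sigma$-algebra of measurable unions of its leaves, described in Section 5. Put
$$\mathcal E(\phi):=\big\|\phi-E[\phi\mid\mathcal B]\big\| .$$
This number is positive whenever some delay map of $\phi$ is injective on $\Omega$. If the positive exponents are all equal and $(f,\mu)$ is a K-system, it is the standard deviation $\|\phi-\mu(\phi)\|$.

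**Outline.** Section 2 describes the hypothesis spaces, Section 3 states the results, and Section 4 gives examples. Section 5 reviews SRB measures. Section 6 proves a cancellation property of $U^n\phi$ on which both lower bounds rest. Sections 7, 8 and 9 contain the proofs of the theorems.

## 2 Two kinds of hypothesis space

Regularized regression limits the norm of the coefficients, while ordinary least squares limits only their number. We treat both. The *rate* of a positive sequence $S_n$ is $\limsup_n\frac1n\ln S_n$.

### 2.1 Kernel balls

Let $v:\mathbb R^L\to\ell^2$ be any Borel map with $|v(y)|\le1$ for all $y$. The *kernel ball* with feature map $v$ and *budget* $S$ is
$$\mathcal K(v,S):=\{\,y\mapsto\langle c,v(y)\rangle:\ |c|^2\le S\,\}.$$
It is a ball in the reproducing kernel Hilbert space of the kernel $\langle v(y),v(y')\rangle$. The number of features is unrestricted.

For example, ridge regression minimizes a sum of $T$ squared errors plus $\alpha|c|^2$. Comparison with $c=0$ shows that its output has budget at most $T\|\phi\|_\infty^2/\alpha$. Selecting the kernel from a list of $J$ candidates multiplies the budget by at most $J$, since one can use the feature map $J^{-1/2}(v_1,\dots,v_J)$.

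### 2.2 Linear spaces

A *linear hypothesis space* is a finite-dimensional vector space of locally bounded Borel functions on $\mathbb R^L$. Its size is its dimension. This is the setting of [1]. The coefficients can be arbitrarily large, so a forecast may exploit near-dependencies among the basis functions on $\Phi(\Omega)$.

Our bound for these spaces involves the number $p$ of *smooth directions* of $\mu$, defined in Section 5. The following values are available.

| Measure | $p$ |
|---|---|
| Any SRB measure | $u$ |
| SRB measure preserved by a smooth flow of which $f$ is a time-$\Delta t$ map | $u+1$ |
| Measure with a continuous density | $m$ |

## 3 Forecasts from a limited hypothesis space

In the lower bounds, the hypothesis spaces may depend in any way on $f$, $\mu$ and $n$.

**Theorem 1 (Lower bound for kernels).** *Let Assumptions 1 and 2 hold, and let $Q_n=O(n)$. There is a centered Gaussian random element $\zeta$ of $C^\infty(M,\mathbb R^d)$, depending only on $f,\mu,d$ and $(Q_n)$, with the following property. Let $\mathcal H_n$ be kernel balls on $\mathbb R^{dQ_n}$ whose budgets have rate less than $D\lambda_1$. Then for every measurement $\phi_0$, the measurement $\phi=\phi_0+\zeta$ almost surely satisfies*
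$$\liminf_{n\to\infty}\operatorname{error}(n;\phi,\mathcal H_n)\ge\mathcal E(\phi).\tag{1}$$

Thus (1) holds for almost every measurement in the sense of prevalence [12]. Since the number of delays may grow, the theorem also covers reservoirs, the other paradigm in [1].

Let $Y$ be a bounded complete metric space. Let $g:\mathbb R^d\times Y\to Y$ be continuous and a uniform contraction in its second variable. The state of this reservoir is the unique map $\Phi:M\to Y$ with $\Phi\circ f=g(\phi,\Phi)$. It replaces the delay map in the definition of the error.

**Corollary 2 (Reservoirs).** *Let Assumptions 1 and 2 hold. Let $(Y_n,g_n)$ be reservoirs with a common contraction constant less than $1$. Let $v_n:Y_n\to\ell^2$ satisfy $|v_n|\le1$ and $\operatorname{Lip}(v_n)\operatorname{diam}(Y_n)\le e^{O(n)}$. If $S_n$ has rate less than $D\lambda_1$, then (1) holds for $\mathcal K(v_n,S_n)$ and almost every measurement.*

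For a tanh network with $L$ neurons, take $Y=[-1,1]^L$ and $v(y)=y/\sqrt L$. The readout $y\mapsto c\cdot y$ then has budget $L|c|^2$. Theorem 1 and Corollary 2 are proved in Section 7.

**Theorem 3 (Lower bound for linear spaces).** *Let Assumption 1 hold, let $\mu$ have $p$ smooth directions, and fix $Q$. Let $\mathcal H_n$ be linear hypothesis spaces on $\mathbb R^{dQ}$ whose dimensions have rate less than $p\lambda_1$. Then for every measurement $\phi_0$ and every $\varepsilon>0$, each $C^\infty$ neighborhood of $\phi_0$ contains a measurement $\phi$ with*
$$\liminf_{n\to\infty}\operatorname{error}(n;\phi,\mathcal H_n)\ge\mathcal E(\phi_0)-\varepsilon .$$

Theorem 3 is proved in Section 8. The next result gives the matching construction.

**Theorem 4 (Upper bound).** *Given $L$ and $\chi,s>0$, there are Borel maps $v_n:\mathbb R^L\to\mathbb R^{N_n}$, with $|v_n|\le1$ and $N_n=n\lceil e^{sn}\rceil$, with the following property. Suppose that Assumptions 1 and 2 hold, that $\lambda_1<\chi$ and $D\chi<s$, and that $\Phi_\phi:M\to\mathbb R^L$ is an embedding. Then*
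$$\operatorname{error}\big(n;\phi,\mathcal K(v_n,nN_n)\big)\to0 .$$

Fix $Q$ and a nonempty open set $\mathcal U$ of measurements whose delay maps are embeddings. Let $s_{\rm ker}$ be the infimum of the budget rates of sequences of kernel balls whose error tends to zero for every $\phi\in\mathcal U$. Define $s_{\rm lin}$ in the same way, using linear spaces and their dimensions.

**Corollary 5 (Cost of a direct forecast).** *Under Assumptions 1 and 2, if $\mu$ has $p$ smooth directions, then*
$$s_{\rm ker}=D\lambda_1,\qquad p\lambda_1\le s_{\rm lin}\le D\lambda_1 .$$
*If $\mu$ has a continuous density, then $s_{\rm ker}=s_{\rm lin}=m\lambda_1$.*

Indeed, $\mathcal E>0$ on $\mathcal U$, and $\phi_0+\zeta\in\mathcal U$ with positive probability when $\phi_0\in\mathcal U$. So Theorems 1 and 3 give the lower bounds. Theorem 4 gives both upper bounds.

The iterative method of [1] starts at $(\phi(x),\Phi(x))$ and applies $\hat{\mathcal T}(a,y)=(\hat w(y),g(a,y))$ repeatedly. Here $g$ is the delay shift, and the forecast is the first coordinate.

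**Proposition 6 (Cost of an iterative forecast).** *Let Assumption 1 hold and let $\Phi_\phi$ be an embedding. For every $s>0$, the polynomials of degree at most $e^{sn/L}$ contain a feedback $\hat w_n$ whose $n$-step iterative error tends to zero uniformly on $\Omega$. Moreover, a fixed Sobolev kernel space contains a feedback with zero error at all times.*

So both rates vanish for the iterative method. Proposition 6 asserts the existence of a good feedback, and makes no claim about the one selected by least squares. It is proved with Theorem 4 in Section 9.

**Remark (The unknown measurement).** A space tailored to both $f$ and $\phi$ could contain the exact $n$-step predictor. Some uncertainty is therefore necessary for a lower bound. An arbitrarily small smooth uncertainty in $\phi$ is enough, even when $f$ is known exactly.

**Remark (Cutoff).** Suppose that $(f,\mu)$ is a K-system whose positive exponents are equal. Then the floor in (1) is the limiting error found in [1]. Above the rate $D\lambda_1$ the error can tend to zero, and below it no kernel asymptotically improves on the mean. In this sense a budget $S$ buys a horizon of $\ln S/(D\lambda_1)$ steps, however slowly correlations decay.

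## 4 Examples and discussion

Let $A$ be a hyperbolic automorphism of $\mathbb T^2$ with positive exponent $\lambda$. In the first three examples, $\mu$ is Lebesgue measure.

1. For $f=A$, both rates are $2\lambda$, while the entropy is $\lambda$. The target $U^n\phi$ oscillates rapidly in only one direction. In delay coordinates that direction depends on the unknown measurement, so the features must resolve both directions.

2. For the product of $A$ with an irrational rotation, both rates are $3\lambda$. The rotation adds no entropy, but it raises the cost. The floor is the distance from $\phi$ to the functions of the rotation angle.

3. The maps $A^2\times A^2$ and $A^3\times A$ of $\mathbb T^4$ are Bernoulli with the same entropy, so they are isomorphic. Both have superexponential decay of correlations for smooth observables. Their rates are $8\lambda$ and $12\lambda$. Hence entropy and the Koopman spectrum do not determine the cost.

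4. For a three-dimensional flow whose sampled dynamics satisfy our assumptions, $2\lambda_1\le s_{\rm lin}\le s_{\rm ker}=D\lambda_1$. With the numerical value $D\approx2.06$ for the Lorenz attractor, the two bounds on $s_{\rm lin}$ differ by about three percent.

### 4.1 Future work

We have not determined $s_{\rm lin}$ when $p<D$. The proof of Theorem 3 slides points along one leaf at a time, and does not detect the fractal structure transverse to the leaves. We also do not know whether Theorem 3 holds for almost every measurement, or for a growing number of delays.

## 5 Review of SRB measures

This section collects standard facts from [3, 15]. Throughout the proofs, $C$ denotes a constant independent of $n$.

### 5.1 Lyapunov charts

For each small $\kappa>0$ and a.e. $x$, there is a chart $\Psi_x$ with $\Psi_x(0)=x$ and the following properties. On a ball of fixed radius, the maps $\Psi_x$, $F_x=\Psi_{fx}^{-1}f\Psi_x$ and $F_x^{-1}$ are bounded in each $C^k$, uniformly in $x$. The matrix $DF_x(0)$ is block diagonal, and the block of exponent $\lambda_i$ has singular values in $[e^{\lambda_i-\kappa},e^{\lambda_i+\kappa}]$.

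These are the usual Lyapunov charts, precomposed with multiplication by $1/\ell(x)$, where $\ell\ge1$ is the slowly varying bound on their distortion. For $k\ge2$, the rescaling makes the $k$-th derivatives of $F_x^{\pm1}$ of order $\ell^{2-k}$. We use two consequences.

**(P1)** If $\chi>\lambda_1$, then $\operatorname{diam}f^nB(x,Ce^{-n\chi})\to0$ for a.e. $x$.

**(P2)** Let $\Gamma$ be a smooth parametrization of a compact piece of a typical unstable manifold. Then every derivative of positive order of $f^{-j}\circ\Gamma$ tends to zero uniformly as $j\to\infty$.

Statement (P1) holds because the maps $F_x$ are $e^{\lambda_1+2\kappa}$-Lipschitz on a fixed ball. Statement (P2) comes from the implicit function proof of the unstable manifold theorem [13], applied in these charts. That proof gives the whole backward orbit as a $C^\infty$ function of its initial point, with values in a Banach space of exponentially decaying sequences.

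### 5.2 The strong unstable partition

Two points $x,x'$ on a leaf of $W^1$ satisfy
$$\limsup_k\tfrac1k\ln|f^{-k}x-f^{-k}x'|\le-\lambda_1 .$$
There is a measurable partition $\xi$ subordinate to $W^1$ such that the partitions $f^{-k}\xi$ increase to the partition into points, and the $\sigma$-algebras of $f^k\xi$ decrease to $\mathcal B$ modulo null sets [15]. In particular, $\mathcal B$ is $f$-invariant. If the positive exponents are equal, $\mathcal B$ is the Pinsker $\sigma$-algebra [15, Part I, Theorem B].

An SRB measure has entropy $\sum_i\lambda_i^+m_i$, where the $m_i$ are the multiplicities. The entropy also equals $\sum_i\lambda_i^+d_i$, where the partial dimensions satisfy $d_i\le m_i$ [15, Part II]. Hence the conditional measures on the atoms of $\xi$ have dimension $d_1=m_1>0$, and they are non-atomic.

If $\mathcal E(\phi)=0$, then every delay map of $\phi$ is $\mathcal B$-measurable. It is therefore a.e. constant on atoms of $\xi$, and cannot be injective on $\Omega$. This justifies the claims about $\mathcal E$ in the introduction.

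### 5.3 Blocks

Let $I=[0,1]^p$. A *$p$-block* is a measurable set $B$, lying in a chart identified with $\mathbb R^p\times\mathbb R^{m-p}$, which is the disjoint union of a measurable family of graphs
$$\Gamma_\tau(z)=(z,\gamma_\tau(z)),\qquad z\in I,$$
with the following properties.

- **(B1)** The functions $\gamma_\tau$ are bounded in each $C^k(I)$, uniformly in $\tau$.
- **(B2)** We have $\mu|_B=\int(\Gamma_\tau)_*(\rho_\tau\,dz)\,d\nu(\tau)$, where $\nu$ is finite and $C^{-1}\le\rho_\tau\le C$.
- **(B3)** Each leaf of $W^1$ meets at most countably many of the graphs.

We say that $\mu$ has *$p$ smooth directions* if countably many $p$-blocks cover a set of full measure.

For an SRB measure, stacks of local unstable manifolds give such a cover with $p=u$. The densities are positive and continuous along the leaves [15, Part I, Corollary 6.1.4]. Property (B3) holds because an unstable leaf contains only countably many disjoint open sets. By (P2), we can also require
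$$\sup_{\tau}\sup_{j\ge0}\|f^{-j}\circ\Gamma_\tau\|_{C^k(I)}<\infty\quad\text{for every }k.\tag{2}$$
Each of these countably many bounds is finite on a typical graph, so all become uniform after discarding a set of graphs of arbitrarily small measure. We call the resulting blocks *unstable*.

For a flow, weak unstable manifolds give $p=u+1$ in the same way. For a continuous density, cubes on which the density is positive give $p=m$, with one graph in each block.

## 6 Cancellation in the forecast target

Fix a block $B$ and $0<\chi<\lambda_1$. Let $\epsilon_n$ be the power of $2$ in $(e^{-n\chi}/2,e^{-n\chi}]$. A *cell* is a set $\Gamma_\tau(J)$, where $J\subset I$ is a dyadic cube of side $\epsilon_n$.

**Lemma 7.** *Let $\psi$ be bounded with $E[\psi\mid\mathcal B]=0$. Let $K\subset B$ be measurable, and let $q\ge1$. There are uniformly bounded functions $G_n$, supported on the cells that meet $K$, such that $\|G_n-1_KU^n\psi\|\to0$ and*
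$$\int_JG_n(\Gamma_\tau z)\,P(z)\,\rho_\tau(z)\,dz=0\tag{3}$$
*for every cell and every polynomial $P$ of degree less than $q$.*

*Proof.* On each cell, let $R_n$ be the orthogonal projection of $1_KU^n\psi$ onto these polynomials in $L^2(\rho_\tau dz)$. Set $R_n=0$ off $B$, and put $G_n=1_KU^n\psi-R_n$. Then (3) holds.

By (B2) and the equivalence of norms on polynomials, $R_n$ is bounded by $C$ and is $C/\epsilon_n$-Lipschitz on each cell. Put $V_n=1_KR_n$. Since $\|R_n\|^2=\langle U^n\psi,V_n\rangle$, it suffices to show that this inner product tends to zero.

Choose $\beta<1$ and $\chi'$ with $\chi<\chi'<\beta\lambda_1$, and let $k=\lfloor\beta n\rfloor$. Draw $x$ from $\mu$. Then draw $x'$ from the conditional measure on the atom of $f^{-k}\xi$ containing $x$. Each of the following events has probability tending to one.

1. *The distance $|x-x'|$ is at most $e^{-n\chi'}$.* The law of $(f^kx,f^kx')$ does not depend on $k$, and it is carried by pairs on a common leaf of $W^1$.

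2. *Either both points lie outside $K$, or both lie in $K$ and on the same graph.* By (B3), the sets $M\setminus K$ and $K\cap\Gamma_\tau(I)$ induce a countable partition on each atom of $\xi$. Apply martingale convergence on that atom, using that $f^{-k}\xi$ increases to the partition into points.

3. *If $x\in B$, its $z$-coordinate is farther than $Ce^{-n\chi'}$ from the faces of the dyadic cubes.* By (B2), the exceptional set has measure $O(e^{-n(\chi'-\chi)})$.

On these events, $|V_n(x)-V_n(x')|\le Ce^{-n(\chi'-\chi)}$. Therefore
$$\|V_n-E[V_n\mid f^{-k}\xi]\|^2=\tfrac12\,\mathbb E|V_n(x)-V_n(x')|^2\to0 .$$
Since $n-k\to\infty$, the reverse martingale theorem gives
$$\|E[U^n\psi\mid f^{-k}\xi]\|=\|E[\psi\mid f^{n-k}\xi]\|\to0 .$$
The two limits imply $\langle U^n\psi,V_n\rangle\to0$. ∎

## 7 Proof of Theorem 1

We use a second moment argument, as in lower bounds for kernel methods in learning theory [6, 14]. The main step shows that averaging over the measurement makes an arbitrary Borel kernel smooth along unstable leaves, outside a small set of pairs. Lemma 7 then cancels the smooth part. The device of perturbing a measurement independently at the points of two orbit segments comes from the delay embedding theorems [16].

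### 7.1 Orbit segments

We call $\{f^{-j}x:1\le j\le Q_n\}$ the *segment* of $x$.

**Lemma 8.** (i) *There are $\sigma_n\in(0,1/e]$ with $\ln(1/\sigma_n)=o(n)$ such that, with $\mu$-probability tending to one, the points of the segment of $x$ are $10\sigma_n$-separated.*

(ii) *Let $0<D'<D$ and $\kappa>0$. With $\mu$-probability tending to one, every point $y$ of the segment of $x$ satisfies $\mu(B(y,r))\le e^{\kappa n}r^{D'}$ for all $r>0$.*

*Proof.* Define
$$c_1(x)=\inf_{k\ge1}k^2|x-f^{-k}x|,\qquad c_2(x)=\sup_{r>0}r^{-D'}\mu(B(x,r)).$$
By Assumption 2, $0<c_2<\infty$ almost everywhere.

On an unstable graph, $\Gamma_\tau$ is bi-Lipschitz, and $\operatorname{Lip}(f^{-k}\circ\Gamma_\tau)\to0$ by (P2). So for large $k$ the set
$$\{z:|\Gamma_\tau z-f^{-k}\Gamma_\tau z|<k^{-2}\}$$
has diameter $O(k^{-2})$. Periodic points form a null set, because $\mu$ is ergodic and non-atomic. The Borel–Cantelli lemma now gives $c_1>0$ almost everywhere.

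Let $F$ be $\ln c_1$ or $\ln c_2$. Since $f$ is bi-Lipschitz, $F\circ f^{-1}-F$ is bounded. By Birkhoff's theorem, $F(f^{-j}x)/j$ converges almost everywhere. It tends to zero in measure, so the limit is zero. As $Q_n=O(n)$,
$$\max_{j\le Q_n}|F(f^{-j}x)|=o(n)\quad\text{for a.e. }x.$$
This proves (ii). For $i<j\le Q_n$ we have $|f^{-i}x-f^{-j}x|\ge c_1(f^{-i}x)/Q_n^2$. Thus the separation is at least $e^{-o(n)}$ almost everywhere. Statement (i) follows by letting $\frac1n\ln(1/\sigma_n)$ tend to zero slowly enough. ∎

### 7.2 The random measurement

Let $\mathcal N_n\subset M$ be a $\sigma_n$-dense set with $O(\sigma_n^{-m})$ points. Let $\vartheta$ be a smooth function on the ambient Euclidean space, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put
$$\zeta_n(x)=a_n\sum_{y\in\mathcal N_n}\vartheta\Big(\frac{x-y}{\sigma_n}\Big)\Lambda_{n,y}(x),\qquad a_n=\exp\Big(-\sqrt{n\ln(1/\sigma_n)}\Big).$$
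Here the $\Lambda_{n,y}$ are affine maps into $\mathbb R^d$, all of whose coefficients are independent standard Gaussians.

We have $a_n=e^{-o(n)}$ and $\sum_na_n\sigma_n^{-k}<\infty$ for every $k$. Hence $\zeta=\sum_n\zeta_n$ converges in $C^\infty$ almost surely, and $\sum_n\|\zeta_n\|_{C^k}$ has finite moments of all orders.

**Lemma 9.** *Let $b(z)\in\mathbb R^N$ and the $N\times N'$ matrix $A(z)$ depend smoothly on $z\in\mathbb R^p$. Suppose that their partial derivatives of orders $1,\dots,q$ have Euclidean, respectively operator, norm at most $H\ge1$. Suppose also that $A(z)A(z)^T\ge s^2\,\mathrm{Id}$, where $0<s\le1$. Let $X$ be a standard Gaussian vector, and let $F$ be Borel with $|F|\le1$. Then the derivatives of order $q$ of*
$$z\mapsto\mathbb E\,F\big(b(z)+A(z)X\big)$$
*are bounded by $C_{p,q}(NH/s)^q$.*

*Proof.* Fix $z_0$, put $T=(A(z_0)A(z_0)^T)^{-1/2}$, and substitute $z=z_0+(s/H)t$. The vector $T(b(z)-b(z_0)+A(z)X)$ is standard Gaussian at $t=0$. Since $\|T\|\le1/s$, the $t$-derivatives of its mean and covariance at $t=0$, up to order $q$, are bounded by $C_{p,q}$.

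At a point $y\in\mathbb R^N$, the corresponding derivatives of the logarithm of its density are therefore at most $C_{p,q}(N+|y|^2)$. So the derivatives of order $q$ of the density have $L^1$ norm at most $C_{p,q}N^q$. Returning to the variable $z$ gives the claim. ∎

The lemma is local in $z$, and we shall apply it on a cube.

### 7.3 The second moment

Write $\mathcal H_n=\mathcal K(v_n,S_n)$, and let $s_0<D\lambda_1$ be the rate of $S_n$. Choose $0<D'<D$, $0<\chi_0<\chi<\lambda_1$, $\kappa>0$ and an integer $q\ge1$ such that
$$D'\chi_0-\kappa>s_0,\qquad q(\chi-\chi_0)>s_0.\tag{4}$$
Put $r_n=e^{-n\chi_0}$. Fix an unstable block $B$, a measurable set $K\subset B$, and a bounded $\psi$ with $E[\psi\mid\mathcal B]=0$. Let $G_n$ be given by Lemma 7.

**Good cells.** Call a cell *good* if the segment of its center is $9\sigma_n$-separated, and every point $y$ of that segment satisfies $\mu(B(y,r_n))\le e^{\kappa n}(2r_n)^{D'}$.

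By (2), all backward images of a cell have diameter $O(\epsilon_n)$, which is much smaller than $r_n$ and $\sigma_n$. So for large $n$, a cell is good if it contains a point satisfying both conclusions of Lemma 8. The other cells have total measure tending to zero. We set $G_n=0$ on them, which preserves all conclusions of Lemma 7. Every point of a good cell has an $8\sigma_n$-separated segment.

We shall estimate
$$\mathbb E\Big|\int G_n\,v_n(\Phi_\phi)\,d\mu\Big|^2=\iint G_n(x)G_n(x')\,\mathbb E\big\langle v_n(\Phi_\phi x),v_n(\Phi_\phi x')\big\rangle\,d\mu(x)\,d\mu(x').\tag{5}$$

**Near pairs.** Fix a good cell $\Gamma_\tau(J)$. Call $x'$ *near* this cell if its segment comes within $r_n$ of the segment of the center. By invariance of $\mu$, such points have measure at most $Q_n^2e^{\kappa n}(2r_n)^{D'}$. The kernel is bounded by $1$. So near pairs contribute at most $CQ_n^2e^{\kappa n}r_n^{D'}$ to (5).

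**Other pairs.** Let $x'$ lie in a good cell and not be near $\Gamma_\tau(J)$. Condition on $\tilde\phi=\phi-\zeta_n$, which is independent of $\zeta_n$. For $z\in J$ we can write
$$\big(\Phi_\phi(\Gamma_\tau z),\Phi_\phi(x')\big)=b(z)+A(z)X\in\mathbb R^N,\qquad N=2dQ_n,$$
where $X$ lists the Gaussian coefficients of $\zeta_n$. By (2), the derivative bounds of Lemma 9 hold with $H=CN(1+\|\tilde\phi\|_{C^q})$.

We next bound $A(z)$ from below. Let $y$ be one of the $2Q_n$ points of the two segments, and choose a bump in $\zeta_n$ that equals $1$ at $y$. Its support has diameter at most $4\sigma_n$. So it contains at most one other point $y'$ of the segments. Such a point belongs to the other segment, and therefore $|y-y'|\ge r_n/2$.

Multiply the bump by the affine function
$$x\mapsto\frac{\langle x-y',y-y'\rangle}{|y-y'|^2},$$
or by $1$ if there is no such $y'$. The product equals $1$ at $y$ and vanishes at all other points of the two segments. It is realized, in any one of the $d$ components, by a vector $X$ of norm at most $C/(a_nr_n)$. Hence $A(z)$ has a right inverse of norm at most $C\sqrt N/(a_nr_n)$.

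Lemma 9 therefore applies with $s=e^{-o(n)}r_n$. The conditional expectation of the kernel in (5), as a function of $z\in J$, has derivatives of order $q$ bounded by
$$e^{o(n)}r_n^{-q}(1+\|\tilde\phi\|_{C^q})^q .$$
By (3), its Taylor polynomial of degree $q-1$ contributes nothing to the integral over the cell. The last factor in the bound has expectation at most $C$. So these pairs contribute at most $e^{o(n)}(\epsilon_n/r_n)^q$ to (5).

**Conclusion.** By (4), the product of $S_n$ and (5) is summable. Thus, almost surely,
$$\sup_{w\in\mathcal H_n}|\langle G_n,w\circ\Phi_\phi\rangle|^2=S_n\Big|\int G_n\,v_n(\Phi_\phi)\,d\mu\Big|^2\to0 .$$
Consequently $\langle1_KU^n\psi,w_n\circ\Phi_\phi\rangle\to0$ whenever $w_n\in\mathcal H_n$ and $\|w_n\circ\Phi_\phi\|$ is bounded.

Partition almost all of $M$ into countably many sets $K$, each contained in an unstable block. Take also a countable set of bounded functions $\psi$ that is dense in $L^2(\mathcal B)^\perp$. Almost surely, the conclusion holds for all these pairs $(K,\psi)$. Since $\psi$ is bounded, the tail of the sum over $K$ is small uniformly in $n$. Summing over $K$ and then using density, we obtain
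$$\langle U^n\psi,w_n\circ\Phi_\phi\rangle\to0\quad\text{for every }\psi\in L^2(\mathcal B)^\perp\tag{6}$$
and every such sequence $w_n$.

Now choose $w_n\in\mathcal H_n^d$ with error within $1/n$ of the infimum. Since $0\in\mathcal H_n$, the norms $\|w_n\circ\Phi_\phi\|$ are bounded. Apply (6) to the components of $\psi=\phi-E[\phi\mid\mathcal B]$. This gives
$$\|\psi\|\,\|U^n\phi-w_n\circ\Phi_\phi\|\ge\langle U^n\psi,U^n\phi-w_n\circ\Phi_\phi\rangle\to\|\psi\|^2 ,$$
which proves (1). ∎

### 7.4 Proof of Corollary 2

Let $\varkappa<1$ be the contraction constant. Start the reservoir at a fixed state and feed it the last $Q$ measurements. The resulting state is a continuous function of the delay vector, and lies within $\varkappa^Q\operatorname{diam}(Y_n)$ of the true state. Replacing the true state by it changes each forecast by at most
$$S_n^{1/2}\operatorname{Lip}(v_n)\operatorname{diam}(Y_n)\,\varkappa^Q .$$
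This tends to zero for $Q=Q_n=\lceil Cn\rceil$ with $C$ large. Theorem 1 applies to the truncated features. ∎

## 8 Proof of Theorem 3

The preceding argument needs a bound on the coefficients. Without one, we perturb the measurement so that a leaf is reparametrized while its image reveals little about the reparametrization. On a fixed image we can use an orthonormal basis and sum over its elements, as in Barron's lower bound for linear approximation [5].

### 8.1 Random reparametrizations

Let $a(z)=Az+b$ be a random affine map of $\mathbb R^p$. We take $A$ and $b$ independent and uniform on small balls about $\mathrm{Id}$ and $0$. The next lemma rests on Calderón's computation for the continuous wavelet transform [8].

**Lemma 10.** *Let $G\in L^2(\mathbb R^p)$ have compact support. Suppose that on each cube of a grid of side $\epsilon$, it is orthogonal to the polynomials of degree less than $p$. Let $\Pi$ be the orthogonal projection onto a fixed $N$-dimensional subspace of $L^2(\mathbb R^p)$. Then*
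$$\mathbb E\|\Pi(G\circ a^{-1})\|_2^2\le CN\epsilon^p\|G\|_2^2 ,$$
*where $C$ depends only on $p$ and the law of $a$.*

*Proof.* Let $F$ be a Schwartz function. Polynomial approximation on each cube, by the Bramble–Hilbert lemma, gives
$$\Big|\int GF\Big|\le C\epsilon^p\|G\|_2\|\nabla^pF\|_2 .$$
By duality, $\int|\hat G(\eta)|^2|\eta|^{-2p}d\eta\le C\epsilon^{2p}\|G\|_2^2$. The Cauchy–Schwarz inequality then yields
$$\int|\hat G(\eta)|^2|\eta|^{-p}\,d\eta\le C\epsilon^p\|G\|_2^2.\tag{7}$$

Let $e$ be a unit vector of $L^2(\mathbb R^p)$. Plancherel's theorem in the variable $b$ gives
$$\mathbb E|\langle G\circ a^{-1},e\rangle|^2\le C\int|\hat e(\eta)|^2\,\mathbb E|\hat G(A^T\eta)|^2\,d\eta .$$
The vector $A^T\eta$ has length comparable to $|\eta|$, and its density is at most $C|\eta|^{-p}$. So the inner expectation is bounded by a constant times the left side of (7). Summing over an orthonormal basis of the subspace proves the lemma. ∎

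**Lemma 11.** *Let $B$ be a $p$-block. Let $K\subset B$ be a compact set lying over the interior of $I$, and let $O$ be an open neighborhood of $K$ in the chart. There is a random smooth diffeomorphism $h$ of the chart, whose law has the identity in its $C^\infty_{\rm loc}$ support, with the following property.*

*Let $\psi$ be bounded with $E[\psi\mid\mathcal B]=0$. Let $\mathcal V_n$ be vector spaces of locally bounded Borel functions on the chart, whose dimensions $N_n$ have rate less than $p\lambda_1$. Then almost surely*
$$\sup\Big\{\Big|\int_KU^n\psi\cdot(V\circ h)\,d\mu\Big|:\ V\in\mathcal V_n,\ \int_O|V\circ h|^2d\mu\le1\Big\}\to0.\tag{8}$$

*Proof.* **The construction.** Put $K_\tau=\Gamma_\tau^{-1}(K)$. By compactness and (B1), there is $\delta>0$ such that every $K_\tau$ is at distance at least $4\delta$ from $\partial I$, and $\Gamma_\tau$ maps the $2\delta$-neighborhood of $K_\tau$ into $O$. Let $O_\tau$ be the $\delta$-neighborhood of $K_\tau$. Choose the law of $a$ so that $a$ and $a^{-1}$ move points of $I$ by less than $\delta/2$.

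Let $\theta$ be a smooth cutoff on $I$, equal to $0$ within distance $\delta$ of $\partial I$, and to $1$ at distance at least $2\delta$. The functions
$$\gamma_{\tau,a}=(\theta\gamma_\tau)\circ a^{-1}$$
are supported inside $I$. They therefore form a bounded family in $C^\infty(\mathbb T^p,\mathbb R^{m-p})$. Their Fourier coefficients at frequency $l$ have a common positive bound $c_l$ that decays faster than every power of $|l|$.

Let $Z$ be a real Gaussian Fourier series with values in $\mathbb R^{m-p}$, independent of $a$. Its coefficients are independent and centered, with standard deviation $(1+|l|)^pc_l$ at frequency $l$. Then $Z$ is almost surely smooth, and $0$ is in the support of its law. The squared Cameron–Martin norm of each $\gamma_{\tau,a}$ is at most $C\sum_l(1+|l|)^{-2p}<\infty$.

By the Cameron–Martin theorem, for fixed $\tau$ and $a$, the law of $Z+\gamma_{\tau,a}$ has a density $\mathcal L_{\tau,a}$ with respect to the law of $Z$. Its second moment is the exponential of that squared norm, so
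$$\mathbb E\,\mathcal L_{\tau,a}(Z)^2\le C.\tag{9}$$
Define
$$h(z,y)=\big(a(z),\,y+Z(a(z))\big).$$
When $p=m$, there is no $Z$ and $h=a$.

**Reduction to single graphs.** Choose $0<\chi<\lambda_1$ such that $N_n\epsilon_n^p$ decays exponentially. Apply Lemma 7 with $q=p$. For large $n$, $G_n$ is supported in $O$. So we may replace $1_KU^n\psi$ by $G_n$ in (8). Let $\Sigma_n$ be the resulting supremum.

Put $G_{n,\tau}=(G_n\circ\Gamma_\tau)\rho_\tau$. For large $n$, the function $G_{n,\tau}\circ a^{-1}$ is supported in $O_\tau$. For a continuous periodic function $Y$, let $\Theta_{n,\tau}(a,Y)$ be the norm of its projection onto the subspace
$$\{z\mapsto1_{O_\tau}(z)\,V(z,Y(z)):V\in\mathcal V_n\}\subset L^2(\mathbb R^p).$$
This subspace does not depend on $a$, and $\Theta_{n,\tau}\le C$.

For $z\in a^{-1}O_\tau$ we have $h(\Gamma_\tau z)=(az,Y(az))$, with $Y=Z+\gamma_{\tau,a}$. Also $\Gamma_\tau(a^{-1}O_\tau)\subset O$. A change of variables and the lower bound on $\rho_\tau$ give
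$$\Big|\int G_{n,\tau}(z)\,V(h\Gamma_\tau z)\,dz\Big|\le C\,\Theta_{n,\tau}(a,Z+\gamma_{\tau,a})\Big(\int_{\Gamma_\tau^{-1}O}|V(h\Gamma_\tau z)|^2\rho_\tau\,dz\Big)^{1/2}.$$
By Cauchy–Schwarz in $\tau$,
$$\Sigma_n^2\le C\int\Theta_{n,\tau}(a,Z+\gamma_{\tau,a})^2\,d\nu(\tau).$$

**Averaging.** Since $a$ and $Z$ are independent, Lemma 10 gives $\mathbb E\,\Theta_{n,\tau}(a,Z)^2\le CN_n\epsilon_n^p$. Using (9), Cauchy–Schwarz and $\Theta_{n,\tau}\le C$, we get
$$\mathbb E\,\Theta_{n,\tau}(a,Z+\gamma_{\tau,a})^2=\mathbb E\big[\Theta_{n,\tau}(a,Z)^2\mathcal L_{\tau,a}(Z)\big]\le C(N_n\epsilon_n^p)^{1/2}.$$
The constants are uniform in $\tau$. Hence $\sum_n\mathbb E\,\Sigma_n^2<\infty$, and $\Sigma_n\to0$ almost surely. ∎

### 8.2 Realization by a measurement

Let $\psi=\phi_0-E[\phi_0\mid\mathcal B]$. We may assume $\psi\ne0$. Fix $0<\eta<1$ and an integer $T>Q/\eta$. By Rokhlin's lemma, there is a set $F$ such that $F,fF,\dots,f^{T-1}F$ are disjoint and have total measure greater than $1-\eta$.

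Choose finitely many disjoint compact sets $K_i\subset F$ with $\mu(F\setminus\bigcup_iK_i)<\eta/T$. We take each $K_i$ inside a block, over the interior of its cube. The set
$$\mathcal R=\bigcup_i\bigcup_{Q\le j<T}f^jK_i$$
has measure at least $1-3\eta$.

The compact sets $f^jK_i$, for $0\le j<T$, are pairwise disjoint. So there are open sets $O_i'\supset K_i$, relatively compact in their charts, such that the sets $f^jO_i'$ are also pairwise disjoint. Let $\beta_i$ be a smooth function supported in $O_i'$ and equal to $1$ on an open neighborhood $O_i$ of $K_i$. Let $h_i$ be independent random maps given by Lemma 11 for $(K_i,O_i)$. Define
$$\phi=\phi_0+\sum_i\sum_{j=0}^{T-1}\big[\beta_i\cdot(\phi_0\circ f^j\circ h_i-\phi_0\circ f^j)\big]\circ f^{-j}.$$

With positive probability, $\phi$ lies in the prescribed neighborhood of $\phi_0$ and satisfies $\|\phi-\phi_0\|_\infty<\eta$. For $x\in O_i$ and $0\le j<T$ we have $\phi(f^jx)=\phi_0(f^jh_ix)$. Therefore
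$$\Phi_\phi\circ f^j=\Phi_{\phi_0}\circ f^j\circ h_i\quad\text{on }O_i,\qquad Q\le j<T.\tag{10}$$

For each such $i$ and $j$, apply Lemma 11 to the spaces $\mathcal V_n=\mathcal H_n\circ\Phi_{\phi_0}\circ f^j$ and to the components of $U^j\psi$. These have zero conditional expectation because $\mathcal B$ is invariant. Fix an outcome for which all the conclusions hold and $\phi$ is close to $\phi_0$ as above.

Let $w_n\circ\Phi_\phi$ be the orthogonal projection of $U^n\phi$ onto $\mathcal H_n^d\circ\Phi_\phi$. Its norm is at most $\|\phi_0\|+1$. By (8) and (10),
$$\int_{\mathcal R}U^n\psi\cdot(w_n\circ\Phi_\phi)\,d\mu\to0 .$$
The integral over $M\setminus\mathcal R$ has modulus at most $\sqrt{3\eta}\,\|\psi\|_\infty(\|\phi_0\|+1)$. Also $\langle\psi,\phi\rangle\ge\|\psi\|^2-\eta\|\psi\|$. Pairing $U^n\phi-w_n\circ\Phi_\phi$ with $U^n\psi$ gives
$$\liminf_n\operatorname{error}(n;\phi,\mathcal H_n)\ge\|\psi\|-\eta-\sqrt{3\eta}\,\frac{\|\psi\|_\infty(\|\phi_0\|+1)}{\|\psi\|}.$$
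For small $\eta$, the right side exceeds $\mathcal E(\phi_0)-\varepsilon$. ∎

## 9 Proofs of Theorem 4 and Proposition 6

### 9.1 Proof of Theorem 4

A piecewise constant forecast on the cubes carrying most of the measure would be accurate. The features must be chosen without knowing which cubes these are. We therefore color the cubes, following the probabilistic construction of lossless expanders used in [7].

**The features.** Let $\mathcal C_n$ be the set of cubes of a grid of side $e^{-n\chi}$ that meet $[-n,n]^L$. Then $|\mathcal C_n|\le e^{C_0n}$, where $C_0$ depends only on $L$ and $\chi$. Put $R=\lceil e^{sn}\rceil$ and $\theta_n=(C_0+2)/\ln n$, and assume that $n$ is large.

We claim that there are colorings $c_1,\dots,c_n:\mathcal C_n\to\{1,\dots,R\}$ such that
$$\sum_{j=1}^n|c_j(\mathcal A)|\ge(1-\theta_n)\,n|\mathcal A|\quad\text{whenever }\mathcal A\subset\mathcal C_n\text{ and }|\mathcal A|\le R/n.\tag{11}$$
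Choose all colors independently and uniformly. For a set of $t\le R/n$ cubes, reveal its $nt$ colors one at a time. Each repeats an earlier color of the same coloring with conditional probability at most $1/n$. So (11) fails for this set with probability at most $2^{nt}n^{-\theta_nnt}$. The total probability of failure is at most
$$\sum_{t\ge1}e^{C_0nt}\,2^{nt}\,e^{-(C_0+2)nt}<1 ,$$
which proves the claim.

Let $v_n$ have the $nR$ components $n^{-1/2}1\{c_j=l\}$, regarded as functions on $\mathbb R^L$ that vanish outside the cubes. Then $|v_n|\le1$.

**The relevant cubes.** Choose $s'$ with $D\chi<s'<s$. The embedding $\Phi$ is bi-Lipschitz on $\Omega$. By Assumption 2 and (P1), there are sets $X_n\subset\Omega$ with $\mu(X_n)\to1$ on which two properties hold uniformly. First, $\mu(B(x,e^{-n\chi}))\ge e^{-s'n}$. Second, $U^n\phi$ has oscillation $o(1)$ on the set of points of $\Omega$ that $\Phi$ sends to the same cube as $x$.

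A maximal $2e^{-n\chi}$-separated subset of $X_n$ has at most $e^{s'n}$ points. Hence $\Phi(X_n)$ meets at most $Ce^{s'n}\le R/n$ cubes. List these cubes in order of decreasing $\Phi_*\mu$-mass, and call the masses $\pi_1\ge\pi_2\ge\cdots$.

**The forecast.** Say that a cube is *lost* for $c_j$ if an earlier cube in the list has the same color. Let $b_i$ be the fraction of colorings for which cube $i$ is lost. By (11), $\sum_{i\le t}b_i\le\theta_nt$ for every $t$. Summation by parts gives $\sum_i\pi_ib_i\le\theta_n$. So some coloring $c_j$ loses mass at most $\theta_n$.

To each color of $c_j$, assign the value of $U^n\phi$ at a point of $X_n$ that is sent to the first listed cube of that color. Assign $0$ to unused colors. The resulting forecast is bounded by $\|\phi\|_\infty$. Its error is $o(1)$ outside a set of measure at most $\theta_n+\mu(M\setminus X_n)$. Each of its components has squared coefficient norm at most $nR\|\phi\|_\infty^2$, which is at most $nN_n$ for large $n$. ∎

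### 9.2 Proof of Proposition 6

The map $\Phi$ embeds a neighborhood of $\Omega$. So there is $w\in C_c^\infty(\mathbb R^L,\mathbb R^d)$ with $w\circ\Phi=\phi\circ f$ on $\Omega$. The map $\mathcal T(a,y)=(w(y),g(a,y))$ forecasts exactly, and it has a global Lipschitz constant $\Lambda\ge1$. The components of $w$ lie in the Sobolev space $H^L(\mathbb R^L)$, whose reproducing kernel is bounded. This proves the second statement.

Fix a cube containing the unit neighborhood of $\Phi(\Omega)$. Let $\hat w_n$ be a best uniform approximation of $w$ on this cube, of degree at most $e^{sn/L}$. By Jackson's theorem its error is at most $C_ke^{-ksn/L}$, for every $k$. By induction, the first $n$ iterates of $\hat{\mathcal T}$ and $\mathcal T$ differ by at most
$$nC_k\Lambda^ne^{-ksn/L},$$
provided that this number is less than $1$. It tends to zero once $ks/L>\ln\Lambda$. ∎
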